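# Privacy and Communication Efficiency Are Polynomially Equivalent in Distribution-Free Collaborative Learning with Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) and communication efficiency are usually combined one learning problem at a time. We show that they are polynomially equivalent for every loss with values in $[0,1]$, over finite model and record sets of any size. The agents share public coins, and their data distributions are arbitrary and may differ.

Suppose two agents can agree on a model of excess risk $\alpha$ by exchanging $b$ bits, with no privacy and unlimited data. Then any number of agents can reach excess risk $O(\alpha\log(2b/\alpha))$ under pure $\epsilon$-DP, $\epsilon\le 1$, with no trusted party. They use $\mathrm{poly}(b,1/\alpha)$ bits in total and $\mathrm{poly}(b,1/\alpha)/\epsilon$ records each. Conversely, a two-agent protocol with $m$ records each, unlimited communication, and pure $1$-DP or $\frac12$-zero-concentrated DP gives the same conclusion with $m$ in place of $b$. Both properties are also equivalent to one-pass learning with small memory and few records.

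We characterize these problems by two dimensions of the loss and solve all of them with one algorithm, `Q-DPMW`, which quantizes first and privatizes afterwards. The results are information-theoretic, and the polynomials have large degree.

## Introduction

Agents that train a common model must limit both the length of their messages and what those messages reveal. Ding et al. (2021) meet the two requirements for smooth losses in two ways. Their `Q-DPSGD-1` quantizes a private update, and their `Q-DPSGD-2` privatizes a quantized one. These designs raise two questions that reach beyond gradient descent:

*Can every problem that has a private solution be solved with little communication? Can every problem that has a communication efficient solution be solved privately?*

Neither implication is apparent. A short randomized protocol can publish a few raw records, or hash them with public coins and compare the hashes. A private protocol can exchange noisy vectors of huge dimension for any number of rounds. It is also unclear why a protocol for two agents should help many agents. Moreover, a general loss has no gradient to quantize or perturb.

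We answer both questions positively, up to polynomial overhead and a logarithmic factor in accuracy. The setting is a bounded loss on finite sets, with public coins and with no restriction on the agents' distributions. The overhead does not depend on the sizes of the model and record sets or on the number of agents. For example, if a problem in dimension $p$ can be solved with $\mathrm{poly}(\log p,1/\alpha)$ bits, then it can be solved privately with $\mathrm{poly}(\log p,1/\alpha)/\epsilon$ records per agent. Our contributions in this setting are as follows.

- We define a *Radon dimension* for losses. A short protocol, or a pure or concentrated DP protocol with few records, forces both this dimension and the known representation dimension to be small (Theorem 1).
- We show that every loss with both dimensions small has a substitute for quantized gradients, namely a small codebook of lower bounds that act as tangent planes (Theorem 2). No convexity or smoothness is assumed.
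- We use these codebooks in `Q-DPMW`, which is simultaneously purely private and communication efficient on every connected network (Theorems 3 and 4).
- We conclude that communication, privacy and memory define the same class of polynomially learnable problems (Theorem 5 and Corollary 1). Approximate DP with small $\delta$ joins the equivalence when models have descriptions of polynomial length.

## Related Works

**Privacy with compression.** Joint guarantees are known for mean estimation and gradient methods (Agarwal et al. 2018; Chen, Kairouz, and Özgür 2020; Ding et al. 2021), and for convex optimization (Salgia et al. 2025). These works use the structure of the particular task.

The closest general result is due to McGregor et al. (2010). They privatize *deterministic* two-party protocols for low-sensitivity functions. They also compress purely private protocols, at a cost that depends on the original length or number of rounds. We restrict attention to learning problems. In return, we can start from randomized protocols, remove the dependence on the private protocol's length and rounds, and pass from two agents to any number.

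When each agent holds one record and speaks once, local privacy and bounded communication both reduce to statistical queries (Kasiviswanathan et al. 2011; Steinhardt, Valiant, and Wager 2016). That reduction loses a factor exponential in the message length.

**Characterizations of learnability.** Representation dimension characterizes pure DP learning with a trusted curator (Beimel, Nissim, and Stemmer 2013). Feldman and Xiao (2015) relate it to the one-way communication needed to evaluate a concept. Kane et al. (2019) characterize realizable two-party classification in a model where an example costs one unit to send. Braverman et al. (2019) use containers to solve convex set disjointness. Gonen, Lovett, and Moshkovitz (2020) study a characterization of bounded-memory learning for realizable classification under a known distribution.

**Techniques.** Our lower bound combines the cut-and-paste argument of Bar-Yossef et al. (2004) with fingerprinting (Tardos 2008; Bun, Ullman, and Vadhan 2014). Our upper bound uses the disambiguation lemma of Alon et al. (2021) and a greedy argument in the style of hypergraph containers (Balogh, Morris, and Samotij 2015; Saxton and Thomason 2015).

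Passing from two-fold to many-fold intersections by doubling is classical in abstract convexity (Jamison-Waldner 1981). See Cho et al. (2026) for recent bounds in separable convexity spaces. Lemma 4 is a statement of this kind for risk functions.

## Problem Setting and Preliminaries

A *learning problem* is a loss $\ell:\mathcal X\times\mathcal Z\to[0,1]$, where the model set $\mathcal X$ and the record set $\mathcal Z$ are finite. A distribution $P$ on $\mathcal Z$ has risk function $u_P(x)=\mathbb E_{z\sim P}\,\ell(x,z)$. The set $\mathcal K$ of all risk functions is compact and convex.

For a function $f$ on models, $\min f$ is its minimum over $\mathcal X$, and $f(\lambda)$ is its mean under a distribution $\lambda$. We call $x$ an *$\alpha$-minimizer* of $f$ if $f(x)\le\min f+\alpha$.

There are $n$ agents. Agent $i$ holds $m$ independent records from an unknown distribution $P_i$. The objective is

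$$\bar u=\frac1n\sum_{i=1}^n u_{P_i}.$$

A protocol has finitely many rounds and may use public and private coins. Its *transcript* consists of the public coins and all messages. The output $\hat x\in\mathcal X$ is a function of the transcript. The protocol is *$\alpha$-accurate* if

$$\mathbb E\,\bar u(\hat x)\le\min\bar u+\alpha\qquad\text{for all }P_1,\dots,P_n. \tag{1}$$

It *uses $b$ bits* if, for each value of the public coins, it is a binary protocol tree of depth at most $b$. When no bit bound is imposed, messages may be real vectors. Messages are seen by all agents. On a connected graph they can be relayed along a spanning tree, so each link carries at most $b$ bits.

A *streaming learner* reads independent records from one distribution, each once. It keeps a state of a bounded number of bits between records. Its update and output rules may depend on the time step and on read-only random coins. Its accuracy is defined by (1) with $n=1$.

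Computation is unrestricted throughout. The notation $\widetilde O$ hides factors polylogarithmic in the displayed parameters, and never in $n$, $|\mathcal X|$ or $|\mathcal Z|$.

### Differential Privacy

Let $\Pi$ and $\Pi'$ be the transcripts on two inputs that differ in one record of one agent.

**Definition 1** (Dwork et al. 2006). A protocol is $(\epsilon,\delta)$-DP if $\Pr[\Pi\in E]\le e^\epsilon\Pr[\Pi'\in E]+\delta$ for all such pairs and all events $E$. It is pure $\epsilon$-DP if $\delta=0$.

**Definition 2** (Bun and Steinke 2016; Mironov 2017). We call a protocol *Rényi private* if $D_\rho(\Pi\|\Pi')\le\rho/2$ for all such pairs and all $\rho>1$, where $D_\rho$ is the Rényi divergence. This is $\frac12$-zero-concentrated DP.

We use two facts from Bun and Steinke (2016). Pure $1$-DP implies Rényi privacy. Under Rényi privacy, inputs that differ in $j$ records give transcripts at KL divergence at most $j^2/2$.

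## Main Methods

The theorems and the corollary in this section are proved in the Appendix.

### Two Dimensions of a Loss

The first dimension is a version for general losses of the one introduced by Beimel, Nissim, and Stemmer (2013).

**Definition 3** (Representation dimension). $R(\alpha)$ is the least integer $R\ge0$ for which some distribution $\pi$ on $\mathcal X$ gives mass at least $2^{-R}$ to the set of $\alpha$-minimizers of every $u\in\mathcal K$.

The second dimension measures the additional difficulty of splitting the data between agents.

**Definition 4** (Radon dimension). Pairs $(x_1,s_1),\dots,(x_r,s_r)\in\mathcal X\times\mathbb R$ are *$\alpha$-shattered* if there is a number $c$ such that, for every $S\in\{\pm1\}^r$, some $u_S,v_S\in\mathcal K$ satisfy

$$u_S(x_j)\le s_j\ \text{ if }S_j=+1,\qquad v_S(x_j)\le c-s_j\ \text{ if }S_j=-1,\qquad \min(u_S+v_S)\ge c+\alpha. \tag{2}$$

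The largest such $r$ is denoted $r(\alpha)$.

Think of each pair as a proposed model together with a division of the total risk $c$ between two agents. Condition (2) says that the agents can accept any two complementary sets of proposals while no model comes close to total risk $c$. Shattered pairs have distinct models, so $r(\alpha)$ is finite.

**Theorem 1** (Efficient protocols force small dimensions). *There is an absolute constant $C$ such that the following holds for every $0<\alpha\le1/6$ and every $\alpha$-accurate two-agent protocol with $m\ge1$ records per agent.*

*(a) If it uses $b\ge1$ bits, then $R(6\alpha)\le b+1$ and $r(6\alpha)\le Cb^2/\alpha^6$.*

*(b) If it is Rényi private, then $R(6\alpha)\le6m^2+2$ and $r(6\alpha)\le Cm^2/\alpha^4$.*

*(c) If it is $(1,\delta)$-DP with $\delta\le\alpha^2/(1000m)$, then $r(6\alpha)\le Cm^2/\alpha^4$.*

### Quantized Minorants

Fix $0<\alpha\le1$ and positive integers $R\ge R(\alpha)$ and $r\ge r(\alpha)$. Let $h$ be the least integer with $2^h\ge40R/\alpha^2$, and put $\beta=(3h+5)\alpha$. Let $k$ be the least positive integer with

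$$k\ge\frac{3\cdot4^h(D+1)}{\alpha},\qquad\text{where } D=2r\Big(R+\log_2\frac{8k}{\alpha}\Big)^2. \tag{3}$$

Then $k=\widetilde O(rR^4/\alpha^5)$.

**Theorem 2** (Quantized minorants). *For every nonempty $H\subseteq\mathcal X$ and every distribution $w$ on $H$, there are a distribution $\lambda$ on $\mathcal X$ and a codebook $\mathcal G$ of functions $H\to[0,1]$ with*

$$\log_2|\mathcal G|\le7k^2\alpha^{-2}\log_2(|H|+1),$$

*such that every $u\in\mathcal K$ has a codeword $g\in\mathcal G$ satisfying*

$$g\le u\ \text{ on }H,\qquad g(w)\ge u(\lambda)-\beta. \tag{4}$$

**Remark 1.** For a convex function $u$ on a convex domain, the tangent plane at the mean of $w$ satisfies (4) with $\beta=0$, where $\lambda$ is the point mass at that mean. Quantizing the gradient gives the plane a short description. Theorem 2 provides the same two inequalities for a general loss. It is essential that the *center* $\lambda$ does not depend on $u$, since this lets messages from different agents be combined.

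### Q-DPMW

Put

$$\Lambda=\log_2(\lceil2^R/\alpha\rceil+1),\quad T=\Big\lceil\frac{\Lambda}{\alpha^2}\Big\rceil,\quad L=\Big\lceil\frac{7k^2\Lambda}{\alpha^2}\Big\rceil,\quad B=\Big\lceil\frac{2L}{\alpha\epsilon}\Big\rceil .$$

For each $(H,w)$, fix in advance one pair $(\lambda,\mathcal G)$ given by Theorem 2. The algorithm runs multiplicative weights (Freund and Schapire 1997) on codewords selected by the exponential mechanism (McSherry and Talwar 2007).

> **Algorithm 1: `Q-DPMW`**
>
> 1. Each agent splits its $m=TB$ records into $T$ batches of size $B$.
> 2. Using public coins, form a set $H$ from $\lceil2^R/\alpha\rceil$ independent draws of the distribution $\pi$ in Definition 3. Let $w_1$ be uniform on $H$.
> 3. For $t=1,\dots,T$:
>    - Let $(\lambda_t,\mathcal G_t)$ be the pair for $(H,w_t)$.
>    - Public coins select a uniformly random agent. It computes the empirical risk $u_t$ of its $t$-th batch.
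>    - That agent samples $g_t\in\mathcal G_t$ with probability proportional to $\exp(-\epsilon Be_t(g)/2)$, where
>      $$e_t(g)=\max\Big\{0,\ \max_{x\in H}\big(g(x)-u_t(x)\big),\ u_t(\lambda_t)-g(w_t)-\beta\Big\}.$$
>    - It broadcasts the $L$-bit index of $g_t$. All agents set $w_{t+1}(x)\propto w_t(x)e^{-\alpha g_t(x)}$.
> 4. Using public coins, output $\hat x\sim\frac1T\sum_t\lambda_t$.

**Privacy guarantee.** The codebook in each round is public, so only the choice of codeword needs protection.

**Theorem 3.** *`Q-DPMW` is pure $\epsilon$-DP.*

**Convergence analysis.** The costs below do not depend on $n$.

**Theorem 4.** *For all $n\ge1$ and $0<\epsilon\le1$, `Q-DPMW` is $30\alpha\log_2(2R/\alpha)$-accurate. Its total number of bits and its number of records per agent are*

$$TL=\widetilde O\big(r^2R^{10}\alpha^{-14}\big),\qquad TB=\widetilde O\big(r^2R^{10}\alpha^{-15}\big)/\epsilon .$$

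*There is also a streaming learner with the same accuracy that uses $T$ records and $TL$ bits of memory.*

**Remark 2.** The same accuracy holds for the empirical risk of arbitrary fixed datasets of size $TB$. Let the selected agent use its whole dataset in each round. Each round is then $(\epsilon/T)$-DP, and the accuracy proof is unchanged.

### The Equivalence

**Theorem 5** (Main theorem). *Let $\ell$ be any learning problem, $0<\alpha\le1/6$ and $q\ge1$. Suppose there is an $\alpha$-accurate two-agent protocol that either*

- *uses $q$ bits, with any number of records and no privacy, or*
- *is Rényi private with $q$ records per agent, with any amount of communication.*

*Then, for every $n$ and $0<\epsilon\le1$, there is a pure $\epsilon$-DP protocol for $n$ agents that is $O(\alpha\log(2q/\alpha))$-accurate. It uses $Q$ bits in total and $O(Q/(\alpha\epsilon))$ records per agent. Here $Q=\widetilde O(q^{14}\alpha^{-26})$ in the first case and $Q=\widetilde O(q^{24}\alpha^{-22})$ in the second. All constants are absolute.*

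For a family of problems $(\ell_d)_{d\ge1}$, call a quantity *polynomial* if it is bounded by a fixed polynomial in $d$ and $1/\alpha$. The sizes $|\mathcal X_d|$ and $|\mathcal Z_d|$ may grow arbitrarily fast.

**Corollary 1.** *The following statements, each taken over all $d$ and all $0<\alpha\le1$, are equivalent.*

1. *Two agents can be $\alpha$-accurate with polynomially many bits.*
2. *Two agents can be $\alpha$-accurate and Rényi private with polynomially many records.*
3. *A streaming learner can be $\alpha$-accurate with polynomial memory and polynomially many records.*
4. *$R(\alpha)$ and $r(\alpha)$ are polynomial.*
5. *For all $n$ and $0<\epsilon\le1$, there is an $\alpha$-accurate pure $\epsilon$-DP protocol for which both the number of bits and $\epsilon m$ are polynomial, uniformly in $n$ and $\epsilon$.*

*If $R(\alpha)$ is polynomial, for example if $\log|\mathcal X_d|\le\mathrm{poly}(d)$, they are also equivalent to:*

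6. *Two agents can be $\alpha$-accurate and $(1,\alpha^2/(1000m))$-DP with polynomial $m$.*

**Remark 3.** The new protocol does not simulate the old one. The old protocol serves only to bound the two dimensions. This step uses its accuracy for *all* pairs of distributions, so Theorem 5 does not apply to protocols that work only under a promise such as identical distributions or realizability.

## Examples

**Convex losses.** Let the losses be convex and $1$-Lipschitz on the unit ball of $\mathbb R^p$, and let $\mathcal X$ be an $\eta$-net of the ball with $2\eta<\alpha$. A covering argument gives $R(\alpha)\le\lceil p\log_2(3/\alpha)\rceil$.

By Radon's theorem, any $p+3$ pairs $(x_j,s_j)$ split into two parts whose convex hulls share a point $(y,s)$. For this split, the first two conditions of (2) give $u_S(y)\le s$ and $v_S(y)\le c-s$. A net point near $y$ then violates the third condition. Hence $r(\alpha)\le p+2$, which explains the name.

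**Proper agnostic classification.** Let $\mathcal X$ be a class of $\pm1$-valued classifiers with the zero-one loss and dual VC dimension $d^*$. Then

$$d^*\le r(\alpha)\le O\big((d^*+1)/\alpha^2\big).$$

For the lower bound, take classifiers $x_1,\dots,x_{d^*}$ and inputs $a_S$ with $x_j(a_S)=S_j$. The records $(a_S,+1)$ and $(a_S,-1)$ satisfy (2) with $s_j=c=0$.

For the upper bound, (2) gives $u_S(x_j)\ge s_j+\alpha$ whenever $S_j=-1$. For uniform $S$, it follows that $\mathbb E\max_z\sum_j(-S_j)\ell(x_j,z)\ge r\alpha/2$. The standard Rademacher bound for VC classes makes the left side $O(\sqrt{r(d^*+1)})$.

**Neither dimension can be dropped.** The $p$ coordinate classifiers on $\{\pm1\}^p$ have $R(\alpha)\le\lceil\log_2p\rceil$ and $r(\alpha)=p$. In the other direction, take $\ell(x,z)=\mathbf 1[x\ne z]$ on a $p$-element set, with $\alpha<1$. Here $R(\alpha)=\lceil\log_2p\rceil$. But $r(\alpha)\le1/\alpha$, because the distribution defining $u_{(+1,\dots,+1)}$ must give mass at least $\alpha$ to each $x_j$.

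## Conclusion

For bounded losses on finite sets and unrestricted local distributions, short communication, pure or concentrated privacy with few records, and small-memory learning with few records are the same requirement up to polynomials. Whenever one is achievable, the loss has quantized minorants. Selecting among them privately then gives privacy and short communication together, for any number of agents.

We have not optimized the exponents, and we make no claim about running time. We do not know whether the logarithmic loss in accuracy in Theorem 5 is necessary.

## Appendix

### Proof of Theorem 1

**Representation dimension.** Give both agents the same distribution $P$, and let $E$ be the set of $2\alpha$-minimizers of $u_P$. By Markov's inequality, $\Pr[\hat x\in E]\ge1/2$.

In case (a), let $\pi$ draw the public coins and return the output at a uniformly random leaf. With probability at least $1/2$, some leaf has its output in $E$. Thus $\pi(E)\ge2^{-b-1}$.

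In case (b), let $\pi$ be the output law on one fixed input. By group privacy and convexity, the law of $\hat x$ has KL divergence at most $2m^2$ from $\pi$. Data processing gives $\frac12\ln(1/\pi(E))-\ln2\le2m^2$. Hence $\log_2(1/\pi(E))\le6m^2+2$.

These bounds on $R(2\alpha)$ also bound $R(6\alpha)$. The rest of the proof concerns $r=r(6\alpha)$, which we may assume is positive.

**Step 1: reducing the sample size in case (a).** Let each agent take only $m_0=\lceil b/\alpha^2\rceil$ records and run the protocol on independent draws from their empirical distribution. Let $\hat u$ be the average empirical risk. Then

$$\mathbb E\,\hat u(\hat x)\le\mathbb E\min\hat u+\alpha\le\min\bar u+\alpha.$$

Given the public coins, there are at most $2^b$ possible outputs. Hoeffding's maximal inequality gives $\mathbb E(\bar u-\hat u)(\hat x)\le\sqrt{b\ln2/(4m_0)}\le\alpha$. So in all three cases we have a $2\alpha$-accurate protocol, and in case (a) we may take $m=m_0$.

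**Step 2: verifying the output.** Give each agent one additional record $z$. At the end, it announces a bit with mean $(1+\ell(\hat x,z))/3$. Changing $z$ changes the probabilities of this bit by a factor of at most $2$. The privacy hypothesis in (b) or (c) therefore still holds. Write $\Pi$ for the extended transcript and $M=2m+2\le4m$ for the total number of records.

**Step 3: every coordinate affects the transcript.** Take a $6\alpha$-shattered family of size $r$. For $\mu\in[-1,1]^r$, generate each record by first drawing a fresh $S\in\{\pm1\}^r$ with independent coordinates of means $\mu_j$. Agent 1's record is then drawn from a distribution with risk $u_S$, and agent 2's from one with risk $v_S$.

Fix $j$ and the other coordinates $\mu_{-j}$. For $a,a'\in\{+,-\}$, let $\Pi_{aa'}$ be the transcript law when agent 1 uses $\mu_j=a1$ and agent 2 uses $\mu_j=a'1$.

Under $\Pi_{++}$, the two risks sum to $\mathbb E_S(u_S+v_S)\ge c+6\alpha$ at every model. Under $\Pi_{+-}$, they sum to at most $c$ at $x_j$, so their expected sum at $\hat x$ is at most $c+4\alpha$. The sum of the verification bits lies in $[0,2]$, and its two means differ by at least $2\alpha/3$. Hence $\mathrm{TV}(\Pi_{++},\Pi_{+-})\ge\alpha/3$.

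By the rectangle property of protocols, $\Pi_{aa'}$ has a density $A_aB_{a'}$ with respect to a common measure. This also holds for real-valued messages, since each message kernel is dominated by its average over the sender's finitely many datasets.

For densities $f$ and $f'$, write $\mathrm{BC}=\int\sqrt{ff'}$. Since $A_++A_-\ge2\sqrt{A_+A_-}$,

$$\mathrm{BC}(\Pi_{++},\Pi_{+-})+\mathrm{BC}(\Pi_{-+},\Pi_{--})\ge2\,\mathrm{BC}(\Pi_{++},\Pi_{--}).$$

Using $\mathrm{BC}\le1$ and $1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{2(1-\mathrm{BC})}$, we get

$$\mathrm{TV}(\Pi_{++},\Pi_{--})\ge\tfrac14\mathrm{TV}(\Pi_{++},\Pi_{+-})^2\ge\alpha^2/36. \tag{5}$$

Let $\phi_j(\Pi,\mu_{-j})$ indicate that the density of $\Pi_{++}$ exceeds that of $\Pi_{--}$ at $\Pi$.

**Step 4: fingerprinting.** From now on both agents use the same $\mu$. Let $S_i$ be the sign vector behind record $i\le M$, and put

$$Y_{ij}=\frac{S_{ij}-\mu_j}{\sqrt{1-\mu_j^2}}.$$

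Given $\mu\in(-1,1)^r$, these variables are independent with mean $0$ and variance $1$. Differentiating the product law of the signs gives

$$\frac{\partial}{\partial\mu_j}\mathbb E_\mu\phi_j=\frac1{\sqrt{1-\mu_j^2}}\;\mathbb E_\mu\Big[\phi_j\sum_iY_{ij}\Big].$$

Draw the $\mu_j$ independently with density proportional to $(1-\mu_j^2)^{-1/2}$. The normalizing integral is less than $3.2$. Integrate the last identity over $[-1,1]$, apply (5), and sum over $j$. With $V_i=\sum_j\phi_jY_{ij}$, this yields

$$\frac{r\alpha^2}{120}\le\sum_{i=1}^M\mathbb EV_i. \tag{6}$$

**Step 5: the private cases.** Define $V_i'$ like $V_i$, but using the transcript of a run in which record $i$ is replaced by a fixed record. Given $\mu$, that transcript is independent of $S_i$. Therefore $\mathbb E(V_i')^2\le r$.

We compare the two runs conditionally on $\mu$, all signs and all records, and then average. In case (c), $|V_i|\le\sum_j|Y_{ij}|$, so

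$$\mathbb E|V_i|\le e\,\mathbb E|V_i'|+\delta\,\mathbb E\sum_j|Y_{ij}|\le e\sqrt r+\delta r.$$

In case (b), the bound $D_2\le1$ and Cauchy–Schwarz give $\mathbb E|V_i|\le\sqrt{er}$. So the same final bound holds with $\delta=0$.

Since $M\delta\le\alpha^2/250$, inequality (6) gives $r\alpha^2/240\le eM\sqrt r$. Hence $r=O(m^2/\alpha^4)$.

**Step 6: the communication case.** Fix $\mu$, and let $I_{ij}=I(S_{ij};\Pi)$ in nats. The signs and the public coins are independent, so $\sum_{i,j}I_{ij}\le b+2$.

Let $a\le1/2$ be the probability of the rarer value of $S_{ij}$, and let $a'$ be its posterior probability given $\Pi$. Then

$$|\mathbb E[Y_{ij}\mid\Pi]|=\frac{|a'-a|}{\sqrt{a(1-a)}}\le\sqrt{2/a}\,|a'-a|.$$

We have $\mathbb E(\sqrt{a'}+\sqrt a)^2\le4a$. Squared Hellinger distance is at most KL divergence, so $\mathbb E(\sqrt{a'}-\sqrt a)^2\le I_{ij}$. By Cauchy–Schwarz, $\mathbb E|a'-a|\le2\sqrt{aI_{ij}}$. It follows that $\mathbb E_\mu[\phi_jY_{ij}]\le\sqrt{8I_{ij}}$.

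The right side of (6) is thus at most $\sqrt{8Mr(b+2)}$. As $M=O(b/\alpha^2)$, we obtain $r=O(b^2/\alpha^6)$. ∎

### Proof of Theorem 2

Lemmas 1 and 2 sort pairs of risk functions with a large sum into few classes, within which partners can be exchanged. Lemmas 3 and 4 use these exchanges to control averages of many functions. The minimax theorem then supplies the center, and a greedy procedure supplies the codewords.

A *partial pattern* on a set $U$ is a map $U\to\{+,-,*\}$. A family of patterns shatters $A\subseteq U$ if its restrictions to $A$ include all of $\{+,-\}^A$. The following lemma and its proof are due to Alon et al. (2021).

**Lemma 1.** *A family of partial patterns that shatters no set of size greater than $r$ can be colored with at most $2^{r\log_2^2(|U|+1)}$ colors, so that patterns of the same color never take opposite signs at a point.*

*Proof.* Let $\mathrm{sh}(\mathcal C)$ count the sets shattered by a subfamily $\mathcal C$. For a point $y$, let $\mathcal C_\pm$ consist of the members with sign $\pm$ at $y$. A set $A$ shattered by either part omits $y$. If both parts shatter $A$, then $\mathcal C$ also shatters $A\cup\{y\}$. Hence $\mathrm{sh}(\mathcal C)\ge\mathrm{sh}(\mathcal C_+)+\mathrm{sh}(\mathcal C_-)$.

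Given a pattern, scan $U$ in a fixed order, starting with $\mathcal C$ equal to the whole family. At each point, predict the sign whose part has the larger count, breaking ties in a fixed way. If the pattern has the opposite sign, record a mistake and replace $\mathcal C$ by the part containing the pattern.

The count starts at most $(|U|+1)^r$, at least halves with each mistake, and stays positive. So there are at most $r\log_2(|U|+1)$ mistakes. Color each pattern by its set of mistakes. This set determines all the predictions, and hence the sign of the pattern wherever it has one. ∎

Let $\mathcal F=\{u+\kappa:u\in\mathcal K,\ \kappa\in[-3,3]\}$. This set is convex, and its members take values in $[-3,4]$.

**Lemma 2** (Exchanging partners). *Let $c\in\mathbb R$, and let $(f_a,f_a')$ be at most $2^k$ pairs in $\mathcal F$ with $\min(f_a+f_a')>c+6\alpha$. The indices can be colored with at most $2^D$ colors so that $\min(f_a+f'_{a'})>c$ whenever $a$ and $a'$ have the same color.*

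*Proof.* Write $f_a=u_a+\kappa_a$ and $f_a'=v_a+\kappa_a'$. First group the indices by $(\lfloor\kappa_a/\alpha\rfloor,\lfloor\kappa_a'/\alpha\rfloor)$. There are at most $(8/\alpha)^2$ groups. Within a group there is a number $\kappa$ with $\kappa\le\kappa_a+\kappa'_{a'}<\kappa+2\alpha$ for all $a,a'$. Put $c'=c+3\alpha-\kappa$. Then

$$\min(u_a+v_a)>c'+\alpha. \tag{7}$$

Draw $2k2^R$ models from $\pi$. The probability that they miss all $\alpha$-minimizers of some $(u_a+v_{a'})/2\in\mathcal K$ is at most $4^ke^{-2k}<1$. Fix a set $H'$ of at most $2k2^R$ models that contains an $\alpha$-minimizer of each of these functions.

Let $U=H'\times\{0,\alpha,\dots,\lceil1/\alpha\rceil\alpha\}$, so that $|U|+1\le8k2^R/\alpha$. Give index $a$ the pattern whose value at $(x,s)$ is

$$+\ \text{ if }u_a(x)\le s,\qquad -\ \text{ if }v_a(x)\le c'-s,\qquad *\ \text{ otherwise}.$$

By (7) the first two cases are disjoint, and any set shattered by these patterns is $\alpha$-shattered in the sense of Definition 4. Apply Lemma 1 within each group, with separate colors for separate groups. The base-two logarithm of the total number of colors is at most

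$$r\big(R+\log_2(8k/\alpha)\big)^2+2\log_2(8/\alpha)\le D.$$

Suppose $a$ and $a'$ have the same color, and let $x\in H'$. Take the least grid value $s\ge u_a(x)$. Pattern $a$ is $+$ at $(x,s)$, so pattern $a'$ is not $-$ there. Therefore

$$v_{a'}(x)>c'-s>c'-u_a(x)-\alpha.$$

By the choice of $H'$, we get $\min(u_a+v_{a'})>c'-3\alpha=c-\kappa$. Adding $\kappa_a+\kappa'_{a'}\ge\kappa$ finishes the proof. ∎

Now fix $H$, $w$, and a function $\sigma:H\to[-2,2]$ with $\sigma(w)=0$. Say that $f\in\mathcal F$ *fits* a tuple over $H$ if $f\le\sigma$ at every entry.

Put $\tau_l=(3l+1)\alpha$. Call an array over $H$ with $2^l$ rows *bad* if one can choose, for each row, a member of $\mathcal F$ that fits it, so that the average of these functions has minimum greater than $\tau_l$. We call the chosen functions *witnesses*. Let $q_l(j)$ be the probability that a $2^l\times j$ array with independent entries from $w$ is bad.

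**Lemma 3** (Doubling). *For all $l\ge0$ and $0\le j\le k$,*

$$q_l(j)\le2^D(1-\gamma_l)^j,\qquad\text{where }\gamma_l=\frac{\alpha}{3\cdot4^l}.$$

*Proof.* If a single row is bad, then $\sigma>\alpha$ at every entry. Markov's inequality for $\sigma+2$ gives $w(\sigma>\alpha)\le2/(2+\alpha)\le1-\alpha/3$. This proves the case $l=0$.

For the inductive step, draw $2j$ independent columns $C_1^\pm,\dots,C_j^\pm$, each consisting of $2^l$ independent entries from $w$. For $S\in\{\pm\}^j$, let $\mathbf A^S$ have columns $C_i^{S_i}$. Call $S$ bad if stacking $\mathbf A^S$ above $\mathbf A^{-S}$ gives a bad array. Let $\xi$ be the fraction of bad $S$. Each stacked array has independent entries, so $\mathbb E\xi=q_{l+1}(j)$.

Condition on the columns. For each bad $S$, choose witnesses. Let $f_S$ and $f_S'$ be their averages over the top and bottom halves. Then

$$\min(f_S+f_S')>2\tau_{l+1}=2\tau_l+6\alpha.$$

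Color the bad sign vectors by Lemma 2 with $c=2\tau_l$.

Suppose $S$ and $S'$ are bad and have the same color. Let $J=\{i:S_i\ne S_i'\}$. The arrays $\mathbf A^S$ and $\mathbf A^{-S'}$ agree on the columns in $J$. Row by row, average the top witness for $S$ with the bottom witness for $S'$. The resulting functions fit the rows of the common subarray $\mathbf A^S|_J$. Their overall average is $(f_S+f'_{S'})/2$, whose minimum exceeds $\tau_l$. Thus $\mathbf A^S|_J$ is bad.

Now draw $S$ and $S'$ independently and uniformly. Given the columns, they are bad and of the same color with probability at least $2^{-D}\xi^2$, by Cauchy–Schwarz. Given instead $S$ and $S'$, the array $\mathbf A^S|_J$ has independent entries from $w$. Finally, $|J|$ is binomial with parameters $j$ and $1/2$. Hence

$$2^{-D}q_{l+1}(j)^2\le2^{-D}\,\mathbb E\xi^2\le\mathbb E\,q_l(|J|)\le2^D(1-\gamma_l/2)^j.$$

Take square roots and use $\sqrt{1-\gamma_l/2}\le1-\gamma_l/4=1-\gamma_{l+1}$. ∎

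**Lemma 4** (Averaging). *Suppose $f_{\mathbf x}\in\mathcal F$ fits $\mathbf x$ for every $\mathbf x\in H^k$. Then $\min\mathbb E_{\mathbf x\sim w^k}f_{\mathbf x}\le\beta-2\alpha$.*

*Proof.* Let $\hat f$ be the average of $f_{\mathbf x}$ over $2^h$ independent tuples. Lemma 3 and (3) give $q_h(k)\le2^De^{-D-1}<1/2$. So $\min\hat f\le\tau_h$ with probability at least $1/2$.

The function $\hat f$ is a risk function plus a constant. On this event, Definition 3 therefore gives $\pi(\hat f\le\tau_h+\alpha)\ge2^{-R}$. By averaging, some fixed $y\in\mathcal X$ satisfies

$$\Pr[\hat f(y)\le\tau_h+\alpha]\ge2^{-R-1}.$$

If $\mathbb Ef_{\mathbf x}(y)>\tau_h+2\alpha$, Hoeffding's inequality would bound the same probability by

$$\exp(-2\cdot2^h\alpha^2/49)\le e^{-80R/49}<2^{-R-1}.$$

Hence $\mathbb Ef_{\mathbf x}(y)\le\tau_h+2\alpha=\beta-2\alpha$. ∎

**Constructing the center.** Let $\mathcal S$ be the finite set of functions $s:H\to\alpha\mathbb Z\cap[0,2]$. For $s\in\mathcal S$, $u\in\mathcal K$ and $\mathbf x\in H^k$, put

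$$\kappa(s,u,\mathbf x)=-\max_{j\le k}\big(u(x_j)-s(x_j)\big)-s(w)\ \in[-3,2].$$

At every entry of $\mathbf x$, we have $u+\kappa(s,u,\mathbf x)\le s-s(w)$.

Let $\mathcal C\subset\mathbb R^{\mathcal X}$ be the compact set of all functions

$$\mathbb E_{\mathbf x\sim w^k}\big[u_{\mathbf x}+\kappa(s,u_{\mathbf x},\mathbf x)\big],$$

where $s\in\mathcal S$ and each $u_{\mathbf x}\in\mathcal K$ is arbitrary.

Any finite convex combination of members of $\mathcal C$ has the form $\mathbb Ef_{\mathbf x}$ with $f_{\mathbf x}\in\mathcal F$. Let $\sigma$ be the same convex combination of the functions $s-s(w)$. Then $|\sigma|\le2$, $\sigma(w)=0$, and $f_{\mathbf x}$ fits $\mathbf x$. By Lemma 4, every member of the convex hull of $\mathcal C$ has minimum at most $\beta-2\alpha$.

The minimax theorem now gives one distribution $\lambda$ on $\mathcal X$ with $F(\lambda)\le\beta-2\alpha$ for all $F\in\mathcal C$. Define

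$$\psi_s(\mathbf x)=\max_{u\in\mathcal K}\big[u(\lambda)+\kappa(s,u,\mathbf x)\big]\ \in[-3,3].$$

Choosing $u_{\mathbf x}$ to be a maximizer for each tuple shows that

$$\mathbb E_{\mathbf x\sim w^k}\psi_s(\mathbf x)\le\beta-2\alpha\qquad\text{for every }s\in\mathcal S. \tag{8}$$

**Constructing the codewords.** Extend $\psi_s$ to shorter tuples by averaging the remaining entries under $w$. For a tuple $\mathbf y$ of length less than $k$, let

$$E_s(\mathbf y)=\{x\in H:\psi_s(\mathbf y,x)\le\psi_s(\mathbf y)+\alpha/k\}.$$

Markov's inequality for $\psi_s(\mathbf y,\cdot)+3$, whose mean is at most $6$, gives

$$w(E_s(\mathbf y))\ge\frac{\alpha/k}{6+\alpha/k}\ge\frac\alpha{7k}. \tag{9}$$

Given $u\in\mathcal K$, start with $g=0$. We maintain that $0\le g\le u$ on $H$ and that $g$ takes values in $\alpha\mathbb Z$. While $g(w)<u(\lambda)-\beta$, perform the following update.

Put $s=g+\alpha\in\mathcal S$ and $A=\{x\in H:u(x)\le s(x)\}$. Every $\mathbf x\in A^k$ satisfies

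$$\psi_s(\mathbf x)\ge u(\lambda)-s(w)>\beta-\alpha. \tag{10}$$

Starting from the empty tuple $\mathbf y$, append a point of $A\cap E_s(\mathbf y)$ whenever one exists. If $k$ points were appended, (8) would give $\psi_s(\mathbf y)\le\beta-\alpha$, contradicting (10). So the process stops at a tuple $\mathbf y$ of length less than $k$, with $u>s$ throughout $E_s(\mathbf y)$. Raise $g$ by $\alpha$ on that set. Both invariants are preserved.

By (9), each update raises $g(w)$ by at least $\alpha^2/(7k)$. Since $g\le1$, there are at most $7k/\alpha^2$ updates, and the final $g$ satisfies (4).

The list of stopping tuples determines $g$ without reference to $u$. Pad this list to length $\lfloor7k/\alpha^2\rfloor$ with a blank symbol. Each position has at most $(|H|+1)^k$ possible values. The set $\mathcal G$ of all final functions therefore has the claimed size. ∎

### Proof of Theorem 3

A record is used in at most one round, say round $t$. Given the earlier transcript and the public coins, $w_t$, $\lambda_t$ and $\mathcal G_t$ are fixed. Changing the record changes $u_t$ by at most $1/B$ at every model, so it changes each $e_t(g)$ by at most $1/B$.

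Each sampling weight, and also the sum of the weights, changes by a factor of at most $e^{\epsilon/2}$. The conditional probability of each message in round $t$ thus changes by a factor of at most $e^\epsilon$. The conditional laws of all other messages are unchanged. ∎

### Proof of Theorem 4

Theorem 2 gives $|\mathcal G_t|\le2^L$. The resource bounds follow from $k=\widetilde O(rR^4/\alpha^5)$ and $\Lambda=O(R+\log(1/\alpha))$.

Since $u_t\in\mathcal K$, some codeword has $e_t(g)=0$. The sum $Z_t$ of the sampling weights is therefore at least $1$. Conditional on $u_t$ and the past, the entropy of $g_t$ is $\frac{\epsilon B}2\mathbb Ee_t(g_t)+\ln Z_t$, and this is at most $L$. Hence

$$\mathbb Ee_t(g_t)\le\frac{2L}{\epsilon B}\le\alpha.$$

Let $x^*$ minimize $\bar u$ over $H$. The set $H$ contains no $\alpha$-minimizer of $\bar u$ with probability at most $e^{-1/\alpha}\le\alpha$. Thus $\mathbb E\,\bar u(x^*)\le\min\bar u+2\alpha$.

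The regret bound for multiplicative weights, with losses in $[0,1]$ and step size $\alpha$, is

$$\sum_tg_t(w_t)-\sum_tg_t(x^*)\le\frac{\ln|H|}\alpha+\frac{\alpha T}8\le2\alpha T.$$

By the definition of $e_t$,

$$u_t(\lambda_t)\le g_t(w_t)+\beta+e_t(g_t),\qquad g_t(x^*)\le u_t(x^*)+e_t(g_t).$$

The selected agent is uniform and its batch is fresh. So $u_t$ has conditional mean $\bar u$ given $H$ and the earlier rounds. Summing over $t$ and taking expectations gives

$$\mathbb E\,\bar u(\hat x)=\frac1T\sum_t\mathbb E\,u_t(\lambda_t)\le\min\bar u+\beta+6\alpha.$$

As $2^h\le80R/\alpha^2$, we have $\beta+6\alpha=(3h+11)\alpha\le30\alpha\log_2(2R/\alpha)$.

For the streaming learner, let $u_t=\ell(\cdot,z_t)$, where $z_t$ is the next record, and choose $g_t$ with $e_t(g_t)=0$. The state is the list of codeword indices. Together with the coins, it determines every $w_t$ and $\lambda_t$. The same analysis applies. ∎

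### Proof of Theorem 5 and Corollary 1

For Theorem 5, insert the bounds of Theorem 1(a) or 1(b) into Theorem 4 at scale $6\alpha$. The first case has $R=O(q)$ and $r=O(q^2/\alpha^6)$. The second has $R=O(q^2)$ and $r=O(q^2/\alpha^4)$. Taking $Q=TL$ gives the stated bounds, since $TB=O(TL/(\alpha\epsilon))$.

For Corollary 1, Theorem 1 shows that each of statements 1 and 2 implies statement 4.

Assume statement 4. At scale $a$, Theorem 4 gives accuracy $O(a\log(2d/a))$. Take $a=c_0\alpha/\log_2(2d/\alpha)$, where $c_0>0$ is a small constant depending on the family. This gives statements 3 and 5. Statement 5 with $n=2$ and $\epsilon=1$ gives statements 1, 2 and 6.

Statement 3 implies statement 1 as follows. Public coins choose which of the two agents supplies each record of the stream. That agent updates the learner's state and announces it. The stream consists of independent draws from $(P_1+P_2)/2$, whose risk is $\bar u$. The communication is the memory size times the number of records.

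Finally, if $R(\alpha)$ is polynomial, Theorem 1(c) shows that statement 6 implies statement 4. ∎
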